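\documentclass[pra,onecolumn,nofootinbib]{revtex4}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\E}{\mathbb{E}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\cH}{\mathcal{H}}

\begin{document}

\title{The Memory Cost of Updating a Classical Shadow under Driven Time Evolution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A classical shadow stores a quantum state in few bits and predicts properties that are chosen later. We ask whether it can stay small while the state evolves, if each step of the dynamics is shown once and no fresh copies are available. For driven nearest-neighbor dynamics, it cannot. Any description of an $n$-qubit state that follows $\tau$ rounds of a random brickwork circuit and then predicts one arbitrary fidelity needs at least $c\min\{\tau/n^3,2^n/n^2\}-n$ bits, where $c>0$ is a constant. This holds for every encoding, with unlimited computation, and even if the description also contains $n-1$ qubits. Up to factors polynomial in $n$ and $\log\tau$, the best option is to record every gate or to store the wave function. For $T$ arbitrary unitary updates we find the optimal number of classical bits up to a constant factor, at fixed accuracy and with free initial copies and shared randomness. It is $2^{nT/(T+1)}$ for $1\le T\le n$ and $2^n\log(2T/n)$ for larger $T$. We also obtain a promise problem on streams of length $L$ that $n\le\log_2L$ qubits solve in one pass, while $n-1$ qubits need $L/\mathrm{polylog}(L)$ additional bits.
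\end{abstract}

\maketitle
\setcounter{secnumdepth}{0}

A description of a physical system has two jobs. It should answer questions about the present, and it should let us move forward in time. For $n$ qubits the wave function does both, at a price of $d=2^n$ amplitudes. Huang, Kueng and Preskill \cite{HKP} showed that the first job can be far cheaper. Their \emph{classical shadow}, a short record of randomized measurements, predicts $M$ fidelities or few-body observables from order $\log M$ copies of the state. The first open question in their paper concerns the second job: is there an efficient way to update a shadow when the state evolves under a local Hamiltonian?

Special dynamics allow this. Stabilizer snapshots can be carried exactly through Clifford circuits, and a small set of observables can be followed if the dynamics preserves its span \cite{Somma}. For general dynamics, a fast classical update would simulate a quantum computer, so nobody expects one. But that argument is conditional and concerns only running time. It leaves open whether some small description can be kept up to date by a quantum computer, or by an unbounded computation. Supplementary Section~\ref{sec:related} reviews earlier work.

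In this work we settle that question for driven, that is time-dependent, dynamics. There are three obvious ways to follow a state. One can keep the $n$ qubits themselves, keep the initial shadow together with the whole history of the drive, or keep all $2^n$ amplitudes. Our main theorem says that there is no substantially cheaper fourth way. A memory that is one qubit short of the system must hold nearly as many bits as the history or the wave function, whichever is smaller. The theorem needs no complexity assumption and holds for random local circuits of polynomial depth as well as exponential depth.

We then determine the cost of each update when the steps are arbitrary unitaries. A memory of $S$ bits retains at most a fraction of about $1-2^{-S/d}$ of its information about the state per step. A simple rounding procedure matches the resulting memory bound. A constant number of bits suffices to predict a fidelity before any evolution, but one update raises the cost to $\sqrt d$, two updates to $d^{2/3}$, and $n$ updates to $d$.

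\section{Procedure}

An \emph{updatable shadow} has a memory of $S$ bits and $q$ qubits, and works in three phases. It first processes $N$ copies of an unknown state $\rho$ and writes the result to memory. It then receives a classical description of each step of the evolution, in order and only once, and updates the memory. Finally it receives an observable $O$ and estimates $\tr(OU\rho U^\dagger)$, where $U$ is the total evolution. Computation and workspace within a step are unlimited. A random seed shared by all phases is free. We say that the shadow \emph{predicts} $O$ if the error is at most $1/5$ with probability at least $9/10$, for every admissible input. It \emph{predicts fidelities} if it does so for every $O=|\phi\rangle\langle\phi|$.

We consider two kinds of steps. The first is an arbitrary $n$-qubit unitary. The second is a \emph{round} of a brickwork circuit: a layer of two-qubit gates on the odd bonds of a chain, followed by a layer on the even bonds. Each layer is a unit-time evolution under a nearest-neighbor Hamiltonian with bounded terms.

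The following procedure, which we call \emph{repeated rounding}, uses no qubits. To round a unit vector $x$ at level $f$, read a list of Haar-random vectors from the seed and store the position of the first one, $y$, with $|\langle y|x\rangle|^2\ge f$. To start, estimate $\rho$ by tomography, sample an eigenvector according to the eigenvalues, and round it. When a step $U_j$ arrives, round $U_jy$ with a fresh list. After $T$ steps, estimate the fidelity with $\phi$ by
\begin{equation}\label{eq:est}
\hat o=\beta^{-1}\Big(|\langle\phi|y\rangle|^2-\frac{1-\beta}{d}\Big),\qquad \beta=f^{T+1},
\end{equation}
and average over a constant number of independent runs. On average each rounding acts as a depolarizing channel, and Eq.~\eqref{eq:est} inverts their product.

\section{Rigorous performance guarantees}

Define
\begin{equation}
B(n,T)=\begin{cases}d^{T/(T+1)}&\text{if }1\le T\le n,\\ d\log_2(2T/n)&\text{if }T>n.\end{cases}
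\end{equation}

\begin{theorem}[informal version]\label{thm:upper}
Given enough initial copies, repeated rounding predicts fidelities after $T$ arbitrary unitary steps with a memory of order $B(n,T)$ bits.
\end{theorem}

For $\tau$ brickwork rounds this gives $O(2^n\log(2\tau))$ bits. Alternatively, one can store a Clifford shadow of $\rho$ \cite{HKP} and every gate to precision $1/(100n\tau)$, and apply the circuit to the observable at the end. That takes $O(n^2+n\tau\log(n\tau))$ bits.

\section{Matching information-theoretic lower bounds}

Our main result shows that the better of these two strategies is optimal, up to factors polynomial in $n$ and $\log\tau$.

\begin{theorem}[informal version]\label{thm:local}
There is a constant $c>0$ with the following property. Consider an updatable shadow with $S$ bits and at most $n-1$ qubits that follows $\tau$ brickwork rounds, and let
\[
s_*=c\,\min\{\tau/n^3,\;2^n/n^2\}.
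\]
\begin{enumerate}
\item[(i)] Predicting fidelities requires $S+n>s_*$, however many copies are used.
\item[(ii)] Predicting the fidelity with $|0^n\rangle$, or Pauli $Z$ on the first qubit, requires $\max\{N,S+n\}>s_*$. This holds even if the initial state is promised to be prepared by a circuit of depth $2\tau$.
\end{enumerate}
Both bounds hold on average over random brickwork circuits. Below these thresholds, the shadow distinguishes the two cases of the hard instance with advantage at most $2^{-n^2}$.
\end{theorem}

The proof expands the memory state in harmonics of the true state. A block of order $n(S+n)$ rounds shrinks every nonconstant harmonic by at least a constant factor, whatever the update does. The lowest harmonic has dimension $d^2-1$, and the factor that we obtain for it is governed by $4^q/(d^2-1)$. This is why the threshold lies exactly between $n-1$ and $n$ qubits.

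For arbitrary unitary steps, a different argument removes the polynomial slack.

\begin{theorem}[informal version]\label{thm:haar}
Any classical memory that predicts fidelities after $T$ arbitrary unitary steps needs order $B(n,T)$ bits. If $T\ge n^3$ and $n$ is large, the same is true for a memory that also has $n-1$ qubits.
\end{theorem}

\section{Illustrative consequences}

\paragraph{Compressed simulation.}
The bounds do not depend on how the bits are used. They cover Clifford and Pauli shadows, truncated tensor networks and neural network states, provided that each step reads only the current description and the current gates. They also cover compression of the system into a smaller quantum register.

\paragraph{Quantum streaming.}
Let a circuit $V$ on $n$ qubits arrive as a stream of $L$ one- and two-qubit gates from a fixed finite universal set. We are promised that $|\langle0^n|V|0^n\rangle|^2$ is at least $0.9$ or at most $0.1$, and must decide which. With $n$ qubits, one applies each gate as it arrives and measures at the end.

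\begin{corollary}\label{cor:stream}
For some $L=2^n\mathrm{poly}(n)$, every one-pass algorithm that solves this problem with error at most $1/3$, and keeps at most $n-1$ qubits between gates, must keep $\Omega(2^n/n^2)=L/\mathrm{polylog}(L)$ bits.
\end{corollary}

Storing the entire stream takes $O(L\log n)$ bits. So the quantum advantage here is the largest possible up to polylogarithmic factors, and it disappears when one qubit is removed.

\paragraph{A fixed Hamiltonian (non-example).}
If the Hamiltonian is known in advance and does not change, the history consists of a clock reading. The initial shadow and the clock then suffice to predict fidelities. The remaining obstacle is running time, which our theorems do not address.

\section{Outlook}

Predicting properties of a state can be exponentially cheaper than following it through a local drive. Our proofs use that each step is seen only once. Can a device with $n-1$ qubits and little classical memory do better if the circuit is replayed polynomially many times? A negative answer would limit schemes that trade qubits for repeated runs \cite{BSS}. It would also be useful to know the exact powers of $n$ in Theorem~\ref{thm:local}, and the cost of updates under noisy or symmetric dynamics.

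\bigskip
\begin{center}\textbf{\Large Supplementary information}\end{center}
\setcounter{secnumdepth}{3}
\setcounter{section}{0}
\setcounter{equation}{0}
\setcounter{theorem}{0}
\renewcommand{\thesection}{\arabic{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}
\renewcommand{\theequation}{S\arabic{equation}}
\renewcommand{\thetheorem}{S\arabic{theorem}}

\section{General framework for updating classical shadows}

\subsection{The model and the echo experiment}

Throughout, $n\ge2$, $d=2^n$ and $D=2^q$. Matrix norms $\|\cdot\|_p$ are Schatten norms. Expectations over pure states use the unitarily invariant measure. Under this measure,
\begin{equation}\label{eq:cap}
\Pr_y\big[|\langle y|x\rangle|^2\ge f\big]=(1-f)^{d-1}.
\end{equation}

\begin{definition}[updatable shadow]
A memory state is a density matrix on $\C^{2^S}\otimes\C^D$ that is block diagonal, with $D\times D$ blocks labeled by $m\in\{1,\dots,2^S\}$. An updatable shadow consists of a channel from $\rho^{\otimes N}$ to the memory, a channel on the memory for each time and each possible step, and a measurement of the memory for each observable. These may depend on a shared random seed that is independent of the input. All dependence on parameters is measurable.
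\end{definition}

Our lower bounds use the following \emph{echo experiment}. Fix the seed. Split a random evolution into $T$ independent blocks $g_1,\dots,g_T$, and let $U_g$ be the unitary of block $g$. Write $U=U_{g_T}\cdots U_{g_1}$. For a pure state $\phi$, start the system in $U^\dagger\phi$, so that it ends in $\phi$.

Let $\sigma_0(\psi)$ be the memory state acquired from $\psi$. Let $\Lambda_{j,g}$ be the channel that the shadow applies during block $j$, and set
\begin{equation}\label{eq:rec}
\sigma_j(\phi)=\E_{g}\,\Lambda_{j,g}\big(\sigma_{j-1}(U_g^\dagger\phi)\big),\qquad \bar\sigma_j=\E_\phi\sigma_j(\phi).
\end{equation}
By independence, $\sigma_T(\phi)$ is the final memory state averaged over the evolution. If $\phi$ is Haar-random, the initial state is Haar-random and independent of the evolution.

\begin{lemma}\label{lem:red}
If a shadow predicts fidelities, even with failure probability $0.11$, then for some seed
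$\tfrac12\E_\phi\|\sigma_T(\phi)-\bar\sigma_T\|_1\ge0.65$.
\end{lemma}

\begin{proof}
Ask for the fidelity with a Haar-random $\phi$, and accept if the estimate exceeds $3/4$. If the final state is $\phi$, we accept with probability at least $0.89$. If it is an independent Haar-random state, the fidelity is at most $1/2$ except with probability $2^{1-d}\le1/8$. We then accept with probability at most $0.11+0.125$. Given $\phi$ and the seed, the memory states in these two cases are $\sigma_T(\phi)$ and $\bar\sigma_T$. Their average trace distance bounds the difference of the acceptance probabilities.
\end{proof}

\subsection{Harmonics of pure states}

We use standard facts about harmonic analysis on projective space; see \cite[Chapter~12]{Rudin}. The square-integrable functions of a pure state form an orthogonal sum $\bigoplus_{\ell\ge0}\cH_\ell$. Unitaries act on $\cH_\ell$ by $\pi_\ell(U)e=e\circ U^{-1}$. This representation is irreducible, with highest weight $(\ell,0,\dots,0,-\ell)$. The entries of $|\phi\rangle\langle\phi|^{\otimes N}$ span $\bigoplus_{\ell\le N}\cH_\ell$. The dimensions
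\begin{equation}\label{eq:dim}
d_\ell=\frac{d+2\ell-1}{d-1}\binom{d+\ell-2}{\ell}^2\quad\text{increase with $\ell$ and obey}\quad\Big(\frac{d-1}{\ell}\Big)^{2\ell}\le d_\ell\le d^{2\ell}\quad(\ell\ge1).
\end{equation}
In particular $d_1=d^2-1$. Each $\cH_\ell$ has a real orthonormal basis $\{e_a\}$, and $\sum_ae_a(\phi)^2=d_\ell$ for every $\phi$.

\subsection{Performance bound for repeated rounding}

Cut the list of random vectors off after $\lceil(1-f)^{-(d-1)}\ln(1/\delta)\rceil$ entries, where $\delta\le1/e$. By Eq.~\eqref{eq:cap}, rounding then fails with probability at most $\delta$. A position in the list takes at most
\begin{equation}\label{eq:bits}
(d-1)\log_2\frac1{1-f}+\log_2\ln\frac1\delta+2
\end{equation}
bits. Without the cutoff, $y$ is uniform on the cap $\{y:|\langle y|x\rangle|^2\ge f\}$. We call this \emph{ideal rounding}. It commutes with unitaries, so it acts on $\cH_\ell$ as a scalar $\kappa_\ell$.

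\begin{lemma}\label{lem:round}
In any dimension $d\ge2$, we have $\kappa_1=f$ and $\kappa_2=f^2-2f(1-f)/d$. In particular, $\E|y\rangle\langle y|=f|x\rangle\langle x|+(1-f)\I/d$.
\end{lemma}

\begin{proof}
Put $F=|\langle\phi|y\rangle|^2$. The orthogonal polynomials
\[
z_1=\frac{dF-1}{d-1},\qquad z_2=\frac{(d+1)(d+2)F^2-4(d+1)F+2}{d(d-1)}
\]
lie in $\cH_1$ and $\cH_2$ as functions of $y$, and equal $1$ at $y=\phi$. Hence $\kappa_\ell$ is the mean of $z_\ell$ over the cap around $\phi$. On this cap, $u=1-F$ has density proportional to $u^{d-2}$ on $[0,1-f]$. So $\E u=(1-f)\frac{d-1}{d}$ and $\E u^2=(1-f)^2\frac{d-1}{d+1}$. Substitution gives both formulas.
\end{proof}

\begin{theorem}[Detailed restatement of Theorem~\ref{thm:upper}]
For all $n\ge2$ and $T\ge1$, there is an updatable shadow with $q=0$, finite $N$ and $S=O(B(n,T))$ that predicts fidelities after $T$ arbitrary unitary steps.
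\end{theorem}

\begin{proof}
Choose $N$ so that tomography returns a state $\tilde\rho$ with $\|\tilde\rho-\rho\|_1\le1/20$ with probability $0.99$. Take $f=(2/d)^{1/(T+1)}$, so that $\beta=2/d$ and $0\le\kappa_2\le f^2$.

Consider one run with ideal rounding, started from an eigenvector $x$ of $\tilde\rho$. The final vector $y$ has the law of $Ux$ after $T+1$ ideal roundings. By Lemma~\ref{lem:round}, the estimator \eqref{eq:est} has mean $|\langle\phi|Ux\rangle|^2$. Its mean over $x$ is therefore $\langle\phi|U\tilde\rho U^\dagger|\phi\rangle$. For the variance, expand
\[
F^2=\frac{2}{d(d+1)}+\frac{4(d-1)}{d(d+2)}\,z_1+\frac{d(d-1)}{(d+1)(d+2)}\,z_2 .
\]
Since $z_1,z_2\le1$, we get $\E F^2\le2/d^2+4\beta/d+\beta^2=3.5\beta^2$ for every $x$. Hence $\hat o$ has variance at most $3.5$.

Average $K=4000$ independent runs. By Chebyshev's inequality, the average is within $0.15$ of its mean except with probability $0.04$. With $\delta=1/(100K(T+1))$, no rounding fails except with probability $0.01$. Altogether, the error is at most $1/5$ with probability at least $0.94$.

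It remains to evaluate Eq.~\eqref{eq:bits}. If $T\le n$, then $f\le2^{-1/3}$, and the first term is $O(df)=O(d^{T/(T+1)})$. If $T>n$, then $1-f=\Omega(n/T)$, and the first term is $O(d\log(2T/n))$. The other terms are $O(B(n,T))$ in both cases.
\end{proof}

\section{Related work}\label{sec:related}

\paragraph{Shadows and dynamics.}
Shivam, von Keyserlingk and Sondhi \cite{Shivam} discuss the merits and limits of evolving shadow snapshots, and introduce hybrid shadows that leave some qubits unmeasured. Shadow Hamiltonian simulation \cite{Somma} evolves a compressed quantum encoding of an invariant space of observables. Zhou, Stoudenmire and Waintal \cite{ZSW} observed that truncated matrix product states lose a constant fraction of their fidelity per gate of a random circuit. These works study particular representations. Lemma~\ref{lem:sdpi} gives a multiplicative loss law for all classical representations under Haar-random steps.

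\paragraph{Static compression and communication.}
With shared randomness, a constant number of bits suffices to estimate an inner product \cite{KNR}. General observables need order $\sqrt d$ bits \cite{Raz,GKKRW,GS}. Rounding to a shared random vector goes back to Raz's protocol \cite{Raz}. The closest lower bounds that we know are those of Klartag and Regev \cite{KR}, who prove $\Omega(d^{1/3})$ for the vector-in-subspace problem, and of Arunachalam, Girish and Lifshitz \cite{AGL}, who prove $\Omega(\sqrt d)$ for a product of four unitaries. Both allow interaction. They concern classical messages and a fixed number of matrices of exponential size.

\paragraph{Quantum versus classical memory.}
Le Gall \cite{LeGall} gave an exponential separation for online space, and Ref.~\cite{GKKRW} separates logarithmic quantum space from square-root classical space. Forrelation yields classical lower bounds with any fixed exponent below one in communication \cite{BS,SSW}, and underlies recent space separations for data processing \cite{Zhao}. The automata of Ambainis and Freivalds \cite{AF} separate $n$ qubits from $\Omega(2^n)$ bits on streams of doubly exponential length. Montina \cite{Montina} showed that an exact Markovian hidden-variable model needs $2d-2$ real parameters. Our bounds allow constant error, apply already at polynomial depth, and allow the memory $n-1$ qubits.

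\paragraph{Techniques.}
Moore and Russell \cite{MR} bound approximate representations by a ratio of dimensions, and Lemma~\ref{lem:contract} can be seen as a version of this principle for channels on hybrid memories. Our potential is a quantum $\chi^2$-divergence \cite{Temme}, split by harmonics. Comparing Haar and Gaussian matrices to obtain hypercontractivity is an idea used by Ellis, Kindler, Lifshitz and Minzer \cite{EKLM}. Transferring large deviations to designs through moments follows Low \cite{Low}. We rely on the spectral gap of Baer and Haah \cite{BH}. The proof of Lemma~\ref{lem:sdpi} follows the pattern of the Stam--Blachman proof of the entropy power inequality \cite{Blachman}.

\section{Information-theoretic lower bound for local dynamics}

\subsection{Detailed statement and proof idea}

In a random brickwork circuit, all gates are independent and Haar-random.

\begin{theorem}[Detailed restatement of Theorem~\ref{thm:local}]\label{thm:localS}
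There are constants $c_0>0$ and $C_0\in\mathbb N$ with the following property. Let $q\le n-1$, and let $s$ be an integer with $S+n\le s\le c_02^n/n^2$. Run the echo experiment with $\tau$ random brickwork rounds, and put
\[
T=\lfloor\tau/(C_0ns)\rfloor,\qquad\theta=(2/3)^{T/2}.
\]
Let $\sigma(\phi)$ be the final memory state averaged over the circuit, and let $\bar\sigma=\E_\phi\sigma(\phi)$. For every seed:
\begin{enumerate}
\item[(i)] $\E_\phi\|\sigma(\phi)-\bar\sigma\|_1\le8^{n^2}\theta$ for every measurable acquisition map $\psi\mapsto\sigma_0(\psi)$. This includes maps that are given a full classical description of $\psi$.
\item[(ii)] $\|\sigma(\phi)-\bar\sigma\|_1\le8^{n^2}\theta$ for every $\phi$, if the acquisition uses $N\le s$ copies.
\end{enumerate}
\end{theorem}

To deduce Theorem~\ref{thm:local}, take $s=\lfloor s_*\rfloor$ and $c$ small enough that $c\le c_0$ and $T\ge14n^2$. Then $8^{n^2}\theta\le2^{-n^2}$. Part (i) now contradicts Lemma~\ref{lem:red} if $S+n\le s_*$. For part (ii), compare the final states $|0^n\rangle$ and $|1^n\rangle$. Either of the two observables tells them apart, but their memory states are within trace distance $2^{-n^2}$.

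\paragraph*{Proof idea:}
We measure the dependence of the memory on the true state by one weight $W_\ell$ for each harmonic. Lemma~\ref{lem:contract} shows that a block multiplies $W_\ell$ by at most a number $\eta_\ell$ that does not involve the update rule. This number is the expected maximum of $2^S$ squared operator norms. We bound it by moments, first for Haar-random unitaries and then for circuits.

We cite three results.
\begin{enumerate}
\item[(G)] \emph{Spectral gap} \cite[Theorem~1.3(3)]{BH}. There is a constant $\gamma>0$ such that, for all $n\ge2$ and all finite-dimensional unitary representations $R$ of $\mathrm{SU}(2^n)$, one random brickwork round obeys $\|\E R(U)-\E_{\rm Haar}R(U)\|_\infty\le1-\gamma$. For $b$ rounds the bound becomes $(1-\gamma)^b$.
\item[(C)] \emph{Concentration} \cite{MM}. Let $h$ be a real function on $\mathrm U(d)$ that is $\alpha$-Lipschitz for $\|\cdot\|_2$. Under Haar measure, $\Pr[h\ge\E h+t]\le\exp(-c_1dt^2/\alpha^2)$ for all $t>0$, where $c_1>0$ is a constant.
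\item[(H)] \emph{Hypercontractivity} \cite[Theorem~5.10]{Janson}. A real polynomial $F$ of degree at most $r$ in Gaussian variables obeys $\|F\|_{L^p}\le(p-1)^{r/2}\|F\|_{L^2}$ for $p\ge2$. By the triangle inequality in $L^{p/2}$, this extends to polynomials with values in a Hilbert space.
\end{enumerate}
All our representations are trivial on global phases, so we need not distinguish $\mathrm U(d)$ from $\mathrm{SU}(d)$.

\subsection{Harmonic weights of a memory}

Let $\phi\mapsto\sigma(\phi)$ be a family of memory states with mean $\bar\sigma$. Almost every $\sigma(\phi)$ is supported within the support of $\bar\sigma$, and we take inverses on this support. For a real orthonormal basis $\{e_a\}$ of $\cH_\ell$, define
\begin{equation}
\delta_a=\E_\phi e_a(\phi)\sigma(\phi),\qquad W_\ell=\sum_a\|\delta_a\bar\sigma^{-1/2}\|_2^2 .
\end{equation}
The matrices $\delta_a$ are Hermitian and block diagonal.

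\begin{lemma}\label{lem:weights}
The weights obey $W_\ell\le d_\ell$ and $\sum_{\ell\ge1}W_\ell\le2^SD$. Moreover,
\begin{equation}\label{eq:avg}
\E_\phi\|\sigma(\phi)-\bar\sigma\|_1\le\Big(\sum_{\ell\ge1}W_\ell\Big)^{1/2}.
\end{equation}
If the entries of $\sigma$ lie in $\bigoplus_{\ell\le N}\cH_\ell$, then for every $\phi$,
\begin{equation}\label{eq:point}
\|\sigma(\phi)-\bar\sigma\|_1\le\sum_{\ell=1}^N\sqrt{d_\ell W_\ell}.
\end{equation}
\end{lemma}

\begin{proof}
The matrix $\E\left(\begin{smallmatrix}e_a^2&e_a\\e_a&1\end{smallmatrix}\right)\otimes\sigma$ is positive semidefinite. Its Schur complement gives $\delta_a\bar\sigma^{-1}\delta_a\preceq\E e_a^2\sigma$. The right side has trace $1$, so $W_\ell\le d_\ell$. By Parseval's identity and $\sigma^2\preceq\sigma$,
\[
\sum_{\ell\ge1}W_\ell=\E\|(\sigma-\bar\sigma)\bar\sigma^{-1/2}\|_2^2=\E\tr(\sigma^2\bar\sigma^{-1})-1\le\tr(\bar\sigma\bar\sigma^{-1})\le2^SD .
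\]
Any $X$ supported within the support of $\bar\sigma$ obeys $\|X\|_1\le\|X\bar\sigma^{-1/2}\|_2\|\bar\sigma^{1/2}\|_2=\|X\bar\sigma^{-1/2}\|_2$. Taking $X=\sigma(\phi)-\bar\sigma$ gives Eq.~\eqref{eq:avg}. Taking $X=\sum_ae_a(\phi)\delta_a$ at each level, and using Cauchy--Schwarz with $\sum_ae_a(\phi)^2=d_\ell$, gives Eq.~\eqref{eq:point}.
\end{proof}

\subsection{Contraction under one block}

Let $\Pi$ be a projector on $\cH_\ell$ of rank at most $D$, and let $Y:\C^D\to\cH_\ell\otimes\C^D$ satisfy $\|Y\|_\infty\le1$. Define
\begin{equation}
h_{\Pi,Y}(U)=\big\|(\Pi\,\pi_\ell(U)^\dagger\otimes\I)\,Y\big\|_\infty,\qquad
\eta_\ell=\sup_{\Pi,\,Y_1,\dots,Y_{2^S}}\E_g\max_mh_{\Pi,Y_m}(U_g)^2 .
\end{equation}

\begin{lemma}\label{lem:contract}
For any channels $\Lambda_g$ on the memory, the weights of $\sigma'(\phi)=\E_g\Lambda_g(\sigma(U_g^\dagger\phi))$ obey $W'_\ell\le\eta_\ell W_\ell$.
\end{lemma}

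\begin{proof}
We drop the index $\ell$. Changing variables from $\phi$ to $U_g^\dagger\phi$ gives
\begin{equation}\label{eq:delta}
\bar\sigma'=\E_g\Lambda_g(\bar\sigma),\qquad\delta'_b=\E_g\sum_a\pi(U_g)_{ba}\,\Lambda_g(\delta_a).
\end{equation}
Extend $\Lambda_g$ to all matrices by first deleting the off-diagonal blocks, and let $V_g$ be a Stinespring isometry for it.

\emph{Input side.} Write $\bar\sigma=\sum_ip_i|i\rangle\langle i|$, where $p_i>0$ and each eigenvector $|i\rangle$ lies in a single block. Put
\[
\xi_{a,i}=\delta_a|i\rangle/p_i,\qquad\xi_i=\sum_ae_a\otimes\xi_{a,i}.
\]
Then $\delta_a=\sum_ip_i|\xi_{a,i}\rangle\langle i|$ and $W=\sum_ip_i\|\xi_i\|^2$. All the vectors $\xi_{a,i}$ lie in the block of $|i\rangle$, so $\xi_i$ has Schmidt rank at most $D$. Hence $\xi_i=(\Pi_i\otimes\I)\xi_i$ for a projector $\Pi_i$ on $\cH$ of rank at most $D$.

\emph{Output side.} Put $X_b=\delta'_b\bar\sigma'^{-1}$. Let $X=\sum_be_b\otimes X_b$, a map from the memory space to its tensor product with $\cH$, and let $Q=X^\dagger X$. Then
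\begin{equation}\label{eq:dual}
W'=\sum_b\tr(X_b^\dagger\delta'_b)=\tr(Q\bar\sigma').
\end{equation}
Each $X_b$ is block diagonal. So the polar decomposition $X=YQ^{1/2}$ has $Y=\bigoplus_mY_m$, with contractions $Y_m:\C^D\to\cH\otimes\C^D$. Neither $Y$ nor $\Pi_i$ depends on $g$.

\emph{Pairing.} Insert Eq.~\eqref{eq:delta} into the first expression in Eq.~\eqref{eq:dual}. Omitting identities on the environment, we get
\[
W'=\sum_ip_i\,\E_g\big\langle YQ^{1/2}V_g\,i,\;(\pi(U_g)\otimes V_g)\,\xi_i\big\rangle .
\]
The second vector has norm $\|\xi_i\|$ and is fixed by the projector $\pi(U_g)\Pi_i\pi(U_g)^\dagger\otimes\I$. The product of this projector with $Y$ has operator norm $\max_mh_{\Pi_i,Y_m}(U_g)$. Therefore
\begin{align*}
W'&\le\sum_ip_i\,\E_g\Big[\|\xi_i\|\,\max_mh_{\Pi_i,Y_m}(U_g)\,\big\|Q^{1/2}V_g\,i\big\|\Big]\\
&\le\Big(\eta\sum_ip_i\|\xi_i\|^2\Big)^{1/2}\Big(\sum_ip_i\,\E_g\big\|Q^{1/2}V_g\,i\big\|^2\Big)^{1/2}
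=(\eta W)^{1/2}\big(\tr Q\bar\sigma'\big)^{1/2}.
\end{align*}
The last factor is $W'^{1/2}$ by Eq.~\eqref{eq:dual}, and the claim follows.
\end{proof}

\subsection{Moment bounds for Haar-random unitaries}

\begin{lemma}\label{lem:moments}
Let $h=h_{\Pi,Y}$, and let $k,\ell\ge1$ be integers. Under Haar measure, with a constant $C_1$,
\begin{align}
\|h\|_{L^2}&\le D/\sqrt{d_\ell},\label{eq:m1}\\
\|h\|_{L^{2k}}&\le D/\sqrt{d_\ell}+C_1\ell\sqrt{k/d},\label{eq:m2}\\
\|h\|_{L^{2k}}&\le D\,(72k\ell/d)^{\ell}.\label{eq:m3}
\end{align}
\end{lemma}

\begin{proof}
Put $F(U)=(\Pi\pi_\ell(U)^\dagger\otimes\I)Y$, so that $h\le\|F\|_2$. Schur's lemma gives $\E\|F\|_2^2=\tr(\Pi)\tr(Y^\dagger Y)/d_\ell\le D^2/d_\ell$. This is Eq.~\eqref{eq:m1}.

Realize $\pi_\ell$ as the subrepresentation of $U^{\otimes\ell}\otimes\bar U^{\otimes\ell}$ generated by the highest weight vector $w=|1\rangle^{\otimes\ell}\otimes|d\rangle^{\otimes\ell}$. Then $\|\pi_\ell(U)-\pi_\ell(V)\|_\infty\le2\ell\|U-V\|_2$, so $h$ is $2\ell$-Lipschitz. Integrating the tail bound (C) and using Eq.~\eqref{eq:m1} gives Eq.~\eqref{eq:m2}.

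For any $d\times d$ matrix $G$, let $\pi_\ell(G)$ be the compression of $G^{\otimes\ell}\otimes\bar G^{\otimes\ell}$ to the same subspace. Then $\pi_\ell(UGV)=\pi_\ell(U)\pi_\ell(G)\pi_\ell(V)$ for unitary $U$ and $V$. Also $F(G)$ is a polynomial of degree $2\ell$ in the real and imaginary parts of the entries of $G$.

Let $G$ have independent centered complex Gaussian entries of variance $1/d$. In the polar decomposition $G=UP$, the unitary $U$ is Haar-random and independent of $P\succeq0$. The law of $P$ is invariant under conjugation. Hence $\E\pi_\ell(P)=a_\ell\I$, and by Jensen's inequality
\[
a_\ell=\E\langle w,\pi_\ell(P)w\rangle=\E(P_{11}P_{dd})^\ell\ge\exp(2\ell\,\E\ln P_{11}).
\]
Since $P\succeq P^2/\|P\|_\infty$, we have $P_{11}\ge\|G|1\rangle\|^2/\|G\|_\infty$. Now $\E\|G|1\rangle\|^{-2}=d/(d-1)\le2$, and $\E\|G\|_\infty\le3$ by the standard bound on Gaussian matrices. Applying Jensen's inequality to each factor gives $\E\ln P_{11}\ge-\ln6$. Thus $a_\ell\ge36^{-\ell}$.

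The law of $G$ is invariant under left and right multiplication by unitaries. So there is a number $\nu$ with $\E\pi_\ell(G)A\pi_\ell(G)^\dagger=\nu\tr(A)\I$ for every operator $A$. Taking $A=|w\rangle\langle w|$ gives
\[
\nu=\E|G_{11}|^{2\ell}|G_{dd}|^{2\ell}=(\ell!/d^\ell)^2,\qquad\text{and so}\qquad\E\|F(G)\|_2^2\le D^2(\ell/d)^{2\ell}.
\]
Finally, $F(U)=a_\ell^{-1}\E[F(G)\,|\,U]$. Conditional expectation contracts $L^{2k}$, so (H) yields $\|h\|_{L^{2k}}\le36^\ell(2k)^\ell D(\ell/d)^\ell$. This is Eq.~\eqref{eq:m3}.
\end{proof}

\subsection{From Haar-random unitaries to circuits}

Choose $C_0\ge8\ln2/\gamma$. By (G), a block of at least $C_0ns$ rounds reproduces the Haar average of every representation up to operator norm error $\lambda=d^{-8s}$.

\begin{lemma}\label{lem:eta}
Assume the hypotheses of Theorem~\ref{thm:localS}, with $c_0$ small enough. For such a block,
\[
\eta_\ell\le2/3\quad(1\le\ell\le n),\qquad\eta_\ell\le2^{-\ell}\quad(n<\ell\le s),\qquad\eta_\ell\le2^{-s}\quad(\ell>s).
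\]
\end{lemma}

\begin{proof}
The $D\times D$ matrix $A(U)=F(U)^\dagger F(U)$ satisfies $h^{2k}\le\tr A^k\le Dh^{2k}$. Let $\mathsf C$ be the cyclic shift on $(\C^D)^{\otimes k}$, and let $R=\pi_\ell^{\otimes k}$. Then
\[
\tr A(U)^k=\tr\big(\mathsf C\,A(U)^{\otimes k}\big)=\tr\big(E\,R(U)\Pi^{\otimes k}R(U)^\dagger\big),
\]
where $E$ is the partial trace of $Y^{\otimes k}\mathsf C(Y^\dagger)^{\otimes k}$ over $(\C^D)^{\otimes k}$. We have $\|E\|_2\le\|E\|_1\le D^k$ and $\|\Pi^{\otimes k}\|_2\le D^{k/2}$. Conjugation by $R(U)$ is a unitary representation for the Hilbert--Schmidt inner product. So the circuit and Haar averages of $\tr A^k$ differ by at most $\lambda D^{3k/2}\le\lambda d^{2k}$.

Now bound the maximum over $m$ by the sum of $k$-th powers, and use $2^SD\le2^s$. For every integer $k\ge1$,
\begin{equation}\label{eq:master}
\eta_\ell\le\Big(2^S\sup_{\Pi,Y}\E_gh_{\Pi,Y}(U_g)^{2k}\Big)^{1/k}\le2^{s/k}\Big(\sup_{\Pi,Y}\|h_{\Pi,Y}\|_{L^{2k}}^2+d^2\lambda^{1/k}\Big),
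\end{equation}
where the norm on the right is taken under Haar measure. We choose $k$ according to $\ell$. Recall that $D\le d/2$ and $n\le s\le c_0d/n^2$.

\emph{Case $\ell\le n$.} Take $k=s$. Eq.~\eqref{eq:m2} gives $\|h\|_{L^{2k}}\le\frac{d}{2\sqrt{d^2-1}}+C_1\sqrt{c_0}\le0.55$ for small $c_0$. Hence $\eta_\ell\le2(0.55^2+d^{-6})\le2/3$.

\emph{Case $n<\ell\le s$.} Take $k=\lceil s/\ell\rceil\le2s/\ell$. Since $D\le2^\ell$, Eq.~\eqref{eq:m3} gives $\|h\|_{L^{2k}}^2\le4^\ell(144s/d)^{2\ell}\le8^{-\ell}$ for small $c_0$. Also $d^2\lambda^{1/k}\le d^{2-4\ell}\le8^{-\ell}$. Hence $\eta_\ell\le2^\ell\cdot2\cdot8^{-\ell}\le2^{-\ell}$.

\emph{Case $\ell>s$.} Take $k=1$. Eqs.~\eqref{eq:m1} and \eqref{eq:dim} give $\|h\|_{L^2}^2\le D^2/d_s\le4^s(s/(d-1))^{2s}\le8^{-s}$ for small $c_0$. Also $d^2\lambda\le8^{-s}$. Hence $\eta_\ell\le2^s\cdot2\cdot8^{-s}\le2^{-s}$.
\end{proof}

\subsection{Completing the proofs}

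\begin{proof}[Proof of Theorem~\ref{thm:localS}]
Both claims are trivial unless $8^{n^2}\theta<2$. So assume this, which implies $T\ge2$ and $4^{n^2}\theta\le1/2$. Split the circuit into $T$ consecutive blocks of at least $C_0ns$ rounds each. Lemmas~\ref{lem:contract} and \ref{lem:eta} apply to each step of Eq.~\eqref{eq:rec}. From now on $W_\ell$ denotes a weight of the final memory.

For $1\le\ell\le s$, put $r=\lceil\ell/n\rceil$. Each block multiplies this weight by at most $(2/3)^r$, and its initial value is at most $d_\ell\le4^{n^2r}$. So $W_\ell\le(4^{n^2}\theta^2)^r$. Each value of $r$ occurs for at most $n$ values of $\ell$.

If $N\le s$, the entries of $\sigma_0$ lie in $\bigoplus_{\ell\le s}\cH_\ell$, and Eq.~\eqref{eq:rec} preserves this space. Eq.~\eqref{eq:point} then gives part (ii):
\[
\|\sigma(\phi)-\bar\sigma\|_1\le n\sum_{r\ge1}(4^{n^2}\theta)^r\le2n\,4^{n^2}\theta\le8^{n^2}\theta .
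\]
For a general acquisition map, the levels $\ell>s$ have total initial weight at most $2^SD\le2^s$. Each block multiplies this total by at most $2^{-s}$. Hence
\[
\sum_{\ell\ge1}W_\ell\le2n\,4^{n^2}\theta^2+2^{s(1-T)}\le(2n\,4^{n^2}+1)\,\theta^2\le(8^{n^2}\theta)^2 .
\]
Part (i) follows from Eq.~\eqref{eq:avg}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:stream}]
Let $n$ be large, $s=\lfloor c_02^n/n^2\rfloor$ and $\tau=14C_0n^3s$. Any pure state can be prepared by $O(2^n)$ one- and two-qubit gates \cite{SBM}. Form a stream from three parts: a circuit that prepares $\psi$, a random brickwork circuit $U$ with $\tau$ rounds, and the inverse of a circuit that prepares $\phi$. Here $\phi$ is Haar-random, and $\psi$ is either $U^\dagger\phi$ or an independent Haar-random state.

Use the Solovay--Kitaev theorem \cite{DN} to replace each gate by $\mathrm{poly}(n)$ gates from the finite set, with error $4^{-n}$ up to a phase. Pad with identity gates so that all replacements, and all preparation circuits, have fixed lengths. The stream has length $L=2^n\mathrm{poly}(n)$ and total error $o(1)$. The return probability is $1-o(1)$ in the first case. In the second case it is at most $0.1$ with probability $1-o(1)$, by Eq.~\eqref{eq:cap}.

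A streaming algorithm acts on the three parts as an acquisition map, a sequence of updates and a measurement that depends on $\phi$. If $S+n\le s$, Theorem~\ref{thm:localS}(i) limits its advantage to $2^{-n^2}$. Error at most $1/3$ requires advantage $1/3-o(1)$. So $S>s-n$.
\end{proof}

\section{Information-theoretic lower bound for arbitrary unitary steps}

\subsection{Detailed statement}

\begin{theorem}[Detailed restatement of Theorem~\ref{thm:haar}]\label{thm:haarS}
Suppose that an updatable shadow predicts fidelities after $T\ge1$ arbitrary unitary steps, using any number of copies.
\begin{enumerate}
\item[(i)] If $q=0$, then $S\ge B(n,T)/8$.
\item[(ii)] If $q\le n-1$, $T\ge n^3$ and $n$ exceeds an absolute constant, then $S\ge\frac1{10}\,d\log_2T$.
\end{enumerate}
\end{theorem}

\subsection{Information lost in one update}

Run the echo experiment with one Haar-random unitary per block and a classical memory. Then $\sigma_j(\phi)$ is a probability vector $(p_m(\phi))_m$. Let $I_j$ be the mutual information, in nats, between a Haar-random $\phi$ and $m\sim\sigma_j(\phi)$. Put
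\[
\eta=1-2^{-S/(d-3/2)} .
\]

\begin{lemma}\label{lem:sphere}
Let $v$ be uniform on the unit sphere of $\mathbb R^{2d-2}$, and let $m$ be any jointly distributed variable with at most $2^S$ values. Then $\E\|\E[v\,|\,m]\|^2\le\eta$.
\end{lemma}

\begin{proof}
Put $k=2d-2$, $\zeta(t)=\E e^{tv_1}$ and $a=\zeta'/\zeta$. The function $x\mapsto\E e^{x\cdot v}$ is radial and equals its own Laplacian. So $\zeta''+(k-1)\zeta'/t=\zeta$, which means $a'=1-a^2-(k-1)a/t$. Since $a'$ is a variance, it is nonnegative, and therefore $t\ge(k-1)a/(1-a^2)$. The function $a$ increases from $0$ to $1$, and the Legendre transform of $\ln\zeta$ has derivative $a^{-1}$. Thus, for $0\le\mu<1$,
\[
\sup_t\big(t\mu-\ln\zeta(t)\big)\ge\int_0^\mu\frac{(k-1)x}{1-x^2}\,dx=-(d-\tfrac32)\ln(1-\mu^2).
\]
By the Gibbs variational principle, the left side is a lower bound on the relative entropy, to the uniform law, of any law on the sphere whose mean has length $\mu$. Apply this to the law of $v$ given $m$, and average over $m$. Jensen's inequality gives
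\[
S\ln2\ge I(v:m)\ge-(d-\tfrac32)\ln\big(1-\E\|\E[v\,|\,m]\|^2\big).\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:sdpi}
For every classical update rule, $I_j\le\eta\,I_{j-1}$.
\end{lemma}

\begin{proof}
Give projective space the Fubini--Study metric, with Laplacian $\Delta$. For a smooth positive function $p$, let $J(p)=\E\|\nabla p\|^2/p$, and set $J(0)=0$. By Cauchy--Schwarz, $J$ is subadditive. The de Bruijn identity \cite{BGL} states that, for bounded $p\ge0$,
\[
\E p\ln p-\E p\,\ln\E p=\int_0^\infty J(e^{t\Delta}p)\,dt .
\]
The mutual information is the sum of the left side over the functions $p_m$.

Let $\Lambda_U(m'|m)$ be the transition probabilities of the update. The new memory is $p'_{m'}=\sum_m\mathcal T_{m'm}p_m$, where
\[
(\mathcal T_{m'm}p)(\phi)=\E_U\Lambda_U(m'|m)\,p(U^\dagger\phi).
\]
These operators are averages of isometries with nonnegative weights, so they commute with $e^{t\Delta}$. By subadditivity, it is enough to prove
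\begin{equation}\label{eq:fisher}
\sum_{m'}J(\mathcal T_{m'm}p)\le\eta J(p)
\end{equation}
for each $m$ and each smooth positive $p$.

Fix $\phi$, and put $\psi=U^\dagger\phi$, which is a Haar-random state. The gradient of $p(U^\dagger\,\cdot\,)$ at $\phi$ is the image of $\nabla p(\psi)$ under $U$. Write it as $\|\nabla p(\psi)\|\,v$, with $v$ a unit tangent vector at $\phi$. Given $\psi$, the unitary $U$ is uniform on a coset of the stabilizer of $\phi$. This stabilizer acts transitively on the unit sphere of the $(2d-2)$-dimensional tangent space. So $v$ is uniform on that sphere, given $\psi$.

Draw $m'\sim\Lambda_U(\cdot|m)$. Let $w_{m'}=\Pr[m'\,|\,\psi]$ and $\mu_{m'}=\E[v\,|\,m',\psi]$. Then
\[
(\mathcal T_{m'm}p)(\phi)=\E_\psi w_{m'}\,p(\psi),\qquad\nabla(\mathcal T_{m'm}p)(\phi)=\E_\psi w_{m'}\|\nabla p(\psi)\|\,\mu_{m'} .
\]
Cauchy--Schwarz, followed by Lemma~\ref{lem:sphere} for each $\psi$, gives
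\[
\sum_{m'}\frac{\|\nabla(\mathcal T_{m'm}p)(\phi)\|^2}{(\mathcal T_{m'm}p)(\phi)}\le\E_\psi\Big[\frac{\|\nabla p(\psi)\|^2}{p(\psi)}\sum_{m'}w_{m'}\|\mu_{m'}\|^2\Big]\le\eta J(p).
\]
Averaging over $\phi$ proves Eq.~\eqref{eq:fisher}.
\end{proof}

\subsection{Completing the proof}

\begin{proof}[Proof of Theorem~\ref{thm:haarS}]
(i) We allow failure probability $0.11$, for use in part (ii). Fix the seed from Lemma~\ref{lem:red}. Pinsker's inequality gives $I_T\ge2\cdot0.65^2>\ln2$. On the other hand, $I_0\le S\ln2$. Lemma~\ref{lem:sdpi} therefore implies
\begin{equation}\label{eq:law}
S\eta^T\ge1,\qquad\text{and hence}\qquad T\le2^{S/(d-3/2)}\ln S .
\end{equation}
Since $\eta\le2S/d$, the first inequality gives $S\ge\frac12d^{T/(T+1)}$. This settles $T\le n$. For $T>n$, it shows that $x=S/d$ is at least $1/4$. The second inequality gives $T\le4^x(n+x)\le16^xn$. Hence $2T/n\le2^{8x}$, which is the claim.

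(ii) We simulate the qubits classically. Keep the classical label $m$ and a rounded vector $y\in\C^D$. After acquisition, and after each update, compute the resulting memory state. Sample a label and an eigenvector of the corresponding block according to the eigenvalues. Round this vector in dimension $D$ at level $f=1-\delta$, with failure probability $\delta=1/(200(T+1))$. At the end, sample the outcome of the prediction measurement on $|m\rangle\otimes|y\rangle$. If $D=1$, no rounding is needed.

By Lemma~\ref{lem:round} and linearity, each rounding changes the average memory state by at most $2\delta$ in trace distance. So the simulation is a classical shadow with failure probability at most $0.11$. By Eq.~\eqref{eq:bits}, it uses
\[
S'\le S+D\log_2(400T)+2
\]
bits. Suppose that $S<\frac1{10}d\log_2T$. Since $D\le d/2$, we get $S'\le0.6\,d\log_2T+5d$. For large $n$ we have $d/(d-3/2)\le1.01$, and Eq.~\eqref{eq:law} for $S'$ gives
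\[
T^{0.39}\le34\big(n+\ln(5+\log_2T)\big).
\]
This is false when $T\ge n^3$ and $n$ is large.
\end{proof}

\end{document}
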